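\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\title{On Uniform Prediction Intervals at Extreme Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extreme quantile is often wanted as a threshold that a new observation will exceed with probability at most $p$. We ask how low such a threshold can be if the guarantee must hold throughout the non-parametric family over which Sasaki and Wang build their confidence intervals.
First, we derive a lower bound on its expected value. For polynomially small $p\le 1/n$, the relative excess over the true quantile is of order $n^{-\rho/(1+\rho)}$ up to logarithms, where $\rho$ is the second-order parameter. Thresholds derived from honest confidence limits cannot improve on the slower rate $n^{-\rho/(1+2\rho)}$.
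Second, we construct a threshold that is valid in finite samples and attains the lower bound, including its constant. The results extend to $\log(1/p)=o(n)$. They show that the usual restriction on the range of extrapolation is necessary as well as sufficient for the excess to vanish, even at the Pareto distribution.
\end{abstract}

\section{Introduction}

Suppose that a researcher observes a random sample $Y_1,\dots,Y_n$ from a heavy-tailed distribution function (d.f.) $F$, and must announce a threshold $\hat q$ such that an independent draw $Y_{n+1}$ satisfies
\begin{equation}\label{eq:honest}
\Prob_F(Y_{n+1}>\hat q)\le p .
\end{equation}
Capital reserves, design levels, and cutoffs for flagging abnormal cases are of this kind. In other words, $[0,\hat q]$ is to be a prediction interval, and we would like it to be short. If $p\ge 1/(n+1)$, an order statistic satisfies \eqref{eq:honest} for every $F$ \citep{wilks}. For smaller $p$, the tail has to be restricted.

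\citet{sw} study a family, taken from \citet{drees}, in which the deviation from a Pareto tail at tail probability $t$ is at most $At^\rho$. They show that a uniformly valid confidence interval (CI) for the tail index has to pay for the worst-case bias. They then construct such intervals for the index and for extreme quantiles, at the rate $n^{-\rho/(1+2\rho)}$ of \citet{hw}. See \citet{ck} and \citet{zhou} for honest CIs under additional structure. This raises a natural question: must one pay the same price when the quantile is wanted for the purpose of \eqref{eq:honest}?

The literature on prediction does not seem to answer it. Exact thresholds are known in parametric models, including the Pareto model \citep[e.g.,][]{gt}. \citet{hpt} analyze the coverage accuracy of particular prediction intervals computed from Pareto-type data, and find that exponentially long extrapolation is feasible. More recently, \citet{ple} obtain asymptotic versions of \eqref{eq:honest} from upper confidence limits for extreme quantiles, and \citet{lmom} adds a multiple of the standard error to a generalized Pareto quantile estimate. To our knowledge, none of these papers gives a lower bound on the length, or a finite-sample guarantee over the non-parametric family.

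We show that the price of prediction has a different order, and we find its exact constant. Let $\ell_n=\log(n^{-1/(1+\rho)}/p_n)$, and suppose that $\ell_n\to\infty$ and $\ell_n=o(n)$. If $\overline\xi$ is the largest tail index in the family, then
\begin{equation}\label{eq:main}
\inf_{\hat q}\sup_F\log\frac{\E_F[\hat q]}{F^{-1}(1-p_n)}
\sim\frac{1+\rho}{1+2\rho}\,(2A)^{\frac1{1+\rho}}\,\ell_n
\left(\frac{(1+\rho)\,\overline\xi(1+\overline\xi)\,\ell_n}{\rho\, n}\right)^{\frac{\rho}{1+\rho}},
\end{equation}
where the infimum runs over all thresholds satisfying \eqref{eq:honest} throughout the family.

We first prove a lower bound, which holds at individual distributions and not only in the worst case. We also show that the route through confidence limits cannot reach its order. Second, we construct a threshold that satisfies \eqref{eq:honest} in finite samples and attains the bound. A data-driven version attains it at many distributions simultaneously.

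Several ingredients have precedents. The optimal weights follow the kernel of \citet{cdm}. Matching a two-point bound with a linear procedure is familiar from \citet{donoho} and, for tails, from \citet{drees}. Calibrating a linear procedure by exponential moments is an idea of \citet{jn}. Up to a factor depending on $\ell_n$, our number of order statistics has the order that \citet{cp} find best for the coverage accuracy of a one-sided CI for the tail index.

{\bf Organization:}
Section \ref{sec:setup} defines the problem. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:upper} gives the intervals that attain them. Section \ref{sec:inter} treats less extreme levels, and Section \ref{sec:summary} concludes. All proofs are in the Appendix.

\section{Setup and Definitions}\label{sec:setup}

\subsection{The Non-parametric Family}

Write $Q_F(t)=F^{-1}(1-t)$. Fix $A,\rho>0$ and $0<\underline\xi<\overline\xi<\infty$. Let $\F$ consist of all d.f.'s with
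\begin{equation}\label{eq:Q}
Q_F(t)=\exp\left(\int_t^1\frac{g(s)}{s}\,ds\right),\qquad g=\xi+\eta\ge0,\qquad t\in(0,1],
\end{equation}
where $\xi\in[\underline\xi,\overline\xi]$ and $\eta$ is a measurable function with $|\eta(t)|\le At^\rho$. This is the family $\F(\xi_0,1,\varepsilon,u)$ of \citet{sw}. The scale is normalized so that $Y\ge1$, and thresholds accordingly take values in $[1,\infty]$. Knowledge of the scale only strengthens our lower bounds. The thresholds that we construct are scale equivariant and do not use it.

\subsection{Honesty and Excess Length}

A possibly randomized threshold $\hat q=\hat q(Y_1,\dots,Y_n)$ is \emph{honest at level $p$} if \eqref{eq:honest} holds for every $F\in\F$. The probability is over both the sample and the new observation, and no asymptotic slack is allowed. We measure the expected length of $[0,\hat q]$ against the true quantile by the \emph{excess length}
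\[
R_F(\hat q)=\log\frac{\E_F[\hat q]}{Q_F(p)}.
\]
For a sequence of levels $p=p_n$, define
\[
\ell_n=\log\frac{n^{-1/(1+\rho)}}{p_n},\qquad
\tau_n=\left(\frac{\ell_n}{n}\right)^{1/(1+\rho)},\qquad
r_n=\ell_n\tau_n^\rho .
\]

\begin{condition}\label{cond:p}
$\ell_n\to\infty$ and $\ell_n=o(n)$.
\end{condition}

This condition covers every sequence with $p_n\le1/n$ and $\log(1/p_n)=o(n)$. Our lower bounds are evaluated at distributions of the following kind.

\begin{condition}\label{cond:F}
$F\in\F$ has $\xi<\overline\xi$ and $\inf_{t\in(0,1]}\eta(t)/t^\rho>-A$, and $a=\lim_{t\to0}\eta(t)/t^\rho$ exists.
\end{condition}

Pareto distributions have $a=0$, as do tails whose deviation vanishes faster than $t^\rho$. The simulation designs of \citet{sw} have $\eta(t)=at^\rho$. Honesty is always required over all of $\F$. Finally, for $a>-A$, let
\[
c^*(\xi,a)=\left(\frac{(1+\rho)\,\xi(1+\xi)}{\rho\,(A+a)}\right)^{1/(1+\rho)},
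\qquad
C^*(\xi,a)=\frac{1+\rho}{1+2\rho}\,(A+a)\,c^*(\xi,a)^\rho .
\]

\section{Asymptotic Lower Bounds}\label{sec:lower}

Our first main result bounds the excess length of every honest threshold.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let Conditions \ref{cond:p} and \ref{cond:F} hold. If $\hat q_n$ is honest at level $p_n$, then
\[
\liminf_{n\to\infty}R_F(\hat q_n)/r_n\ge C^*(\xi,a).
\]
\end{theorem}

Since $C^*(\xi,0)=2^{-1/(1+\rho)}C^*(\xi,A)$, the bound at an exact Pareto tail is more than half of the bound at the least favorable tail with the same index. Thus an honest threshold cannot adapt to a faster decay of $\eta$. In this respect prediction behaves like the CIs of \citet{low}, \citet{ak}, and \citet{sw}.

The order of the bound is different, however. For $p_n\le1/n$, the quantile CI of \citet{sw} has relative length of order $\lambda_n=\ell_nn^{-\rho/(1+2\rho)}$, whereas
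\begin{equation}\label{eq:power}
r_n=\lambda_n^{(1+2\rho)/(1+\rho)}.
\end{equation}
The following heuristic explains the difference. Raising the tail index by $\delta$ requires a change only at tail probabilities below about $\delta^{1/\rho}$. It raises the log quantile by about $\ell_n\delta$, and it moves the law of the sample by a divergence of order $n\delta^{2+1/\rho}$. A CI has to contain the alternatives whose divergence is bounded. A threshold has to protect against each alternative only on average, and it can do so by responding to the evidence in the sample. Its cost is therefore the largest \emph{difference} between the two quantities.

A common way to ensure \eqref{eq:honest} is to take an upper confidence limit with error probability $\beta_2$ for $Q_F(\beta_1)$, where $(1-\beta_1)(1-\beta_2)\ge1-p$; see \citet{ple}. Then $\beta_1,\beta_2\le p$, so an honest limit of this type satisfies the hypothesis of the next theorem.

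\begin{theorem}[Prediction through Confidence Limits]\label{thm:ci}
Let Conditions \ref{cond:p} and \ref{cond:F} hold with $p_n\le1/n$. If $\Prob_{F'}(\hat q_n<Q_{F'}(p_n))\le p_n$ for all $F'\in\F$, then
\[
\liminf_{n\to\infty}\frac{R_F(\hat q_n)}{\ell_n(\ell_n/n)^{\rho/(1+2\rho)}}>0 .
\]
\end{theorem}

The denominator exceeds $r_n$ by the diverging factor $(n/\ell_n)^{\rho^2/\{(1+\rho)(1+2\rho)\}}$. To attain Theorem \ref{thm:lower}, we must therefore calibrate the exceedance probability directly.

\section{Uniform Prediction Interval}\label{sec:upper}

\subsection{Construction and Optimality}

Let $K:[0,1]\to[0,1]$ be continuous, non-increasing, and positive on $[0,1)$. Take an integer $k$ with $2\le k<n$ and $(n+1)p\le k+1$. For $i\le k$, set $w_i=\theta K(i/k)$, where $\theta\ge0$ solves
\begin{equation}\label{eq:theta}
\prod_{i=1}^k(1+w_i)=\frac{k+1}{(n+1)p}.
\end{equation}
With $Y_{n:n-j}$ denoting the $(j+1)$-th largest observation, our threshold is
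\begin{equation}\label{eq:qhat}
\hat q(k,K)=Y_{n:n-k}\exp\left(\sum_{i=1}^k w_i\,i\log\frac{Y_{n:n-i+1}}{Y_{n:n-i}}+b\right).
\end{equation}
If $k$ violates the two requirements, we set $\hat q(k,K)=\infty$. When $K\equiv1$, the sum in \eqref{eq:qhat} is $k\theta$ times the estimator of \citet{hill}, and we obtain a recalibrated version of the estimator of \citet{weissman}.

It remains to define the bias allowance $b$. Put $w_i=1/i$ for $k<i\le n$. Under a law $\Prob^{(\gamma)}$, let $Z_1,\dots,Z_n$ be independent exponential variables with rates $1+\gamma w_i$. Define
\begin{equation}\label{eq:UV}
U_i=\exp\Big(-\sum_{j=i}^n\frac{Z_j}{j}\Big),\qquad
V=\sum_{i=1}^k iw_i\,\frac{U_{i+1}^\rho-U_i^\rho}{\rho},\qquad
X=A\Big(V+\frac{U_{k+1}^\rho}{\rho}\Big),
\end{equation}
and let
\[
b=\underline\xi\,\log\E^{(1)}\big[\exp(X/\underline\xi)\big].
\]
The variable $X$ is bounded and non-negative, and its law involves no unknown quantity. Hence $b\in[0,\infty)$ can be tabulated like a critical value. Write $m_1=\int_0^1K(s)\,ds$, $m_2=\int_0^1K(s)^2ds$, and $m_3=\int_0^1s^\rho K(s)\,ds$. The following is our second main result.

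\begin{theorem}[Validity and Length]\label{thm:upper}
(i) The threshold $\hat q(k,K)$ is honest at level $p$ for every $n$.

\noindent
For the remaining parts, let Condition \ref{cond:p} hold and let $k=\lceil cn\tau_n\rceil$, with $c$ in a fixed compact subset of $(0,\infty)$.

\noindent
(ii) Fix $a\in\mathbb R$ and $t_0\in(0,1]$. Uniformly over $c$ and over all $F\in\F$ such that $\eta(t)\le at^\rho$ for $t\le t_0$,
\[
R_F(\hat q(k,K))\le\left\{(A+a)\,c^\rho\,\frac{m_3}{m_1}+\frac{\xi(1+\xi)}{2c}\,\frac{m_2}{m_1^2}+o(1)\right\}r_n .
\]
(iii) If $F$ has the form \eqref{eq:Q} with $|\eta(t)|\le A't^{\rho'}$, for arbitrary $\xi,A',\rho'>0$, then
\[
\Prob_F(Y_{n+1}>\hat q(k,K))\le p_n\exp\{O(\ell_n\tau_n^{\rho'})\}.
\]
\end{theorem}

For $K^*(s)=1-s^\rho$, the constant in part (ii) equals
\begin{equation}\label{eq:Psi}
\Psi(c;\xi,a)=\frac{(A+a)c^\rho+(1+\rho)\,\xi(1+\xi)/c}{1+2\rho}.
\end{equation}
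For $a>-A$, it is minimized at $c=c^*(\xi,a)$, with minimum $C^*(\xi,a)$. The two main results therefore match.

\begin{corollary}[Optimal Length]\label{cor:opt}
Let Condition \ref{cond:p} hold, and take infima over the thresholds that are honest at level $p_n$.

\noindent
(i) $\inf_{\hat q}\sup_{F\in\F}R_F(\hat q)\sim C^*(\overline\xi,A)\,r_n$, which is \eqref{eq:main}.

\noindent
(ii) $\inf_{\hat q}R_F(\hat q)\sim C^*(\xi,a)\,r_n$ for each $F$ satisfying Condition \ref{cond:F}.

\noindent
(iii) Each of these infima tends to zero if and only if $\log(np_n)=o(n^{\rho/(1+2\rho)})$.
\end{corollary}

Four remarks follow. First, \citet{sw} use $\overline k_n\asymp n^{2\rho/(1+2\rho)}$ order statistics, and they assume $\log(np_n)=o(\overline k_n^{1/2})$ in order to linearize Weissman's estimator. By part (iii), this is exactly the range in which an honest prediction interval can match the true quantile to first order. Outside it no procedure does so, even when the data are Pareto.

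Second, little is lost by keeping Hill's estimator. With $c$ optimized for each kernel, the constant for $K\equiv1$ is $(1+x)2^{-x}$ times that for $K^*$, where $x=\rho/(1+\rho)$. This ratio is at most $2/(e\log2)<1.062$; see Table \ref{tab:const}. The important choice is $k\asymp n\tau_n$, which is of smaller order than $\overline k_n$ when $\lambda_n\to0$, and of larger order when $\lambda_n\to\infty$. In the former case the threshold gains its shorter expected length by accepting more variance, so it is not meant as a point estimator.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\hline
$\rho$ & $1/2$ & $1$ & $2$ & $4$\\
\hline
Exponent for confidence intervals & $1/4$ & $1/3$ & $2/5$ & $4/9$\\
Exponent for prediction intervals & $1/3$ & $1/2$ & $2/3$ & $4/5$\\
$C^*(\xi,0)/C^*(\xi,A)$ & 0.630 & 0.707 & 0.794 & 0.871\\
Constant for $K\equiv1$ relative to $K^*$ & 1.058 & 1.061 & 1.050 & 1.034\\
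\hline
\end{tabular}
\caption{Exponents and efficiency ratios, evaluated from the closed forms in the text.}
\label{tab:const}
\end{table}

Third, the choice of $(A,\rho)$ matters less than it does for CIs. If $\log(1/p_n)=n^{o(1)}$, Theorem \ref{thm:upper}(iii) bounds the exceedance probability by $(1+o(1))p_n$ however these two constants are misspecified.

Fourth, the results carry over to the criterion $\nu^{-1}\log\E_F[(\hat q/Q_F(p))^\nu]$ for any $\nu>0$. Applying them to $Y^\nu$ replaces $\xi(1+\xi)$ by $\xi(1+\nu\xi)$ and leaves the rates unchanged.

\subsection{A Single Length-Optimal Interval}

The optimal $k$ depends on $(\xi,a)$, but honesty holds for every $k$. This allows one interval to attain the bound of Theorem \ref{thm:lower} without knowledge of $(\xi,a)$.

\begin{theorem}[Simultaneous Optimality]\label{thm:single}
Let Condition \ref{cond:p} hold, suppose that $r_n$ is bounded or tends to infinity, and fix $a_0\in(-A,A]$. There are thresholds $\hat q_n$, honest at level $p_n$ for every $n$, such that
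\[
R_F(\hat q_n)\sim C^*(\xi,a)\,r_n
\]
for every $F$ that satisfies Condition \ref{cond:F} with $a\ge a_0$.
\end{theorem}

For bounded $r_n$, we select $k$ from a small pilot sample. For $r_n\to\infty$, we intersect the intervals over a grid of values of $k$, as in the snooping interval of \citet{sw}. The Bonferroni correction is negligible in that case.

\section{Intermediate Levels}\label{sec:inter}

\citet{sw} extrapolate whenever $np_n=o(\overline k_n)$, that is, whenever $np_n^{1+2\rho}\to0$. Condition \ref{cond:p} requires the stronger $np_n^{1+\rho}\to0$. We now consider the levels in between.

Let $J$ be independent of the data, take values in $\{\lfloor(n+1)p\rfloor,\lfloor(n+1)p\rfloor+1\}$, and have mean $(n+1)p$. The randomized order statistic $\hat q^{\,W}=Y_{n:n-J+1}$ satisfies \eqref{eq:honest} for every distribution.

\begin{theorem}[Intermediate Levels]\label{thm:inter}
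Suppose that $np_n^{1+2\rho}\to0$. If $np_n^{1+\rho}\to\infty$, then
\[
\inf_{\hat q}\sup_{F\in\F}R_F(\hat q)\sim\sup_{F\in\F}R_F(\hat q^{\,W})\sim\frac{\overline\xi(1+\overline\xi)}{2np_n},
\]
where the infimum is over honest thresholds. If only $\liminf_n np_n^{1+\rho}>0$, the three quantities have the same order.
\end{theorem}

Thus, for $n^{-1/(1+\rho)}\ll p_n\ll n^{-1/(1+2\rho)}$, the restriction to $\F$ does not improve the minimax excess length over the distribution-free interval, even in its constant.

\section{Summary}\label{sec:summary}

We have determined the shortest prediction interval that is uniformly valid over a non-parametric family of heavy tails. First, honesty has an unavoidable cost. Beyond the sample range, its order is the relative length of the honest CI raised to the power $(1+2\rho)/(1+\rho)$. Second, a recalibrated Weissman-type threshold is valid in finite samples and attains this cost with the exact constant, while thresholds derived from confidence limits miss its order. At the boundary $p_n\asymp n^{-1/(1+\rho)}$ we have found the order but not the constant. Levels with $\log(1/p_n)$ of order $n$ or more are not covered.

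\appendix
\section{Proofs}

We write $p$ and $\ell$ for $p_n$ and $\ell_n$. The letter $M$ denotes finite constants that do not depend on $n$.

\subsection{Proof of Theorem \ref{thm:lower}}

We begin with two lemmas. For d.f.'s $F_0$ and $F_1$ of the form \eqref{eq:Q}, the subscripts $0$ and $1$ indicate the corresponding $g$, $Q$, $\Prob$, and $\E$. Let $\Lambda=dF_1^n/dF_0^n$.

\begin{lemma}\label{lem:aff}
Let $\tau\in(0,1]$, $g_0$, and $g_1$ depend on $n$. Suppose that $g_0=g_1$ on $(\tau,1]$ and that $\sup_{t\le\tau}|g_j(t)-\xi|\to0$ for $j=0,1$, where $\xi>0$. For $x\ge0$, put $S_j(x)=1-F_j(Q_0(\tau)e^x)$. Then $F_0$ and $F_1$ are eventually equivalent and, uniformly in $\alpha\in[-1,1]$,
\[
1-\int\Big(\frac{dF_1}{dF_0}\Big)^{\alpha}dF_0
=(1+o(1))\frac{\alpha(1-\alpha)}{2\xi^3}\int_0^\infty\{g_1(S_1)-g_0(S_0)\}^2S_0^{1-\alpha}S_1^\alpha\,dx .
\]
\end{lemma}

\begin{proof}
For large $n$, the two laws agree on $[1,Q_0(\tau)]$ and give mass $\tau$ to its complement. There $S_j$ has hazard rate $h_j=1/g_j(S_j)$, which tends to $1/\xi$ uniformly. This proves equivalence. The function $S_0^{1-\alpha}S_1^\alpha$ decreases from $\tau$ to $0$ with hazard rate $(1-\alpha)h_0+\alpha h_1$. The left side therefore equals
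\[
\int_0^\infty\{(1-\alpha)h_0+\alpha h_1-h_0^{1-\alpha}h_1^\alpha\}S_0^{1-\alpha}S_1^\alpha\,dx .
\]
By Taylor's formula, the expression in braces is $\frac12\alpha(1-\alpha)h_0(h_1/h_0-1)^2(1+o(1))$, uniformly in $x$ and $\alpha$. Substituting $h_j=1/g_j(S_j)$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $F_0$ satisfy Condition \ref{cond:F}, and let $\tau\to0$ with $p\le\tau$. Put $\delta=\inf_{\tau<t\le1}\{At^\rho+\eta(t)\}$ and
\[
g_1(t)=\xi+\delta-At^\rho\quad(t\le\tau),\qquad g_1(t)=g_0(t)\quad(t>\tau).
\]
Then $\delta\sim(A+a)\tau^\rho$, and $F_1\in\F$ for large $n$. Moreover, uniformly in $\alpha\in[-1,1]$,
\begin{align}
\log\{Q_1(p)/Q_0(p)\}&=\delta\log(\tau/p)+O(\tau^\rho),\label{eq:gap}\\
\log\E_0[\Lambda^\alpha]&=-(1+o(1))\frac{\alpha(1-\alpha)\rho^2}{(1+\rho)(1+2\rho)\xi^2}\,n\tau\delta^2 .\label{eq:aff}
\end{align}
\end{lemma}

\begin{proof}
The function $A+\eta(t)/t^\rho$ is bounded away from zero and tends to $A+a$ as $t\to0$. This gives the order of $\delta$. For $t>\tau$, the definition of $\delta$ gives $-At^\rho\le\eta(t)-\delta\le At^\rho$. Hence $|g_1(t)-(\xi+\delta)|\le At^\rho$ for all $t$. Eventually $\xi+\delta\le\overline\xi$ and $g_1\ge0$, so $F_1\in\F$. Integrating $(g_1-g_0)/t$ over $[p,\tau]$ gives \eqref{eq:gap}.

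Now apply Lemma \ref{lem:aff}. For fixed $x$, we have $S_j(x)/\tau\to e^{-x/\xi}$. Consequently
\[
\frac{g_1(S_1)-g_0(S_0)}{\delta}=\frac{\delta-AS_1^\rho-\eta(S_0)}{\delta}\to1-e^{-\rho x/\xi},
\]
and this ratio is bounded. Also $S_0^{1-\alpha}S_1^\alpha\le\tau e^{-x/(2\xi)}$ for large $n$. By dominated convergence, the integral in Lemma \ref{lem:aff} is asymptotic to
\[
\tau\delta^2\xi\int_0^1(1-s^\rho)^2ds=\frac{2\rho^2\xi\,\tau\delta^2}{(1+\rho)(1+2\rho)},
\]
uniformly in $\alpha$. Taking the $n$-th power of $\int(dF_1/dF_0)^\alpha dF_0$ proves \eqref{eq:aff}.
\end{proof}

\bigskip
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use Lemma \ref{lem:pair} with $F_0=F$ and $\tau=c\tau_n$, where $c=c^*(\xi,a)$. Then
\[
L:=\log(\tau/p)=\ell+\frac{\log\ell}{1+\rho}+O(1)\sim\ell,\qquad
n\tau\delta^2\sim(A+a)^2c^{1+2\rho}r_n=o(L).
\]
Put $\zeta=g_1(p)\to\xi$, $\alpha=\zeta/(1+\zeta)$, and $H=\E_0[\Lambda^\alpha]$. We may assume that $\E_0[\hat q_n]<\infty$. Define
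\[
T=\{1-F_1(\hat q_n)\}/p,\qquad G=\{\hat q_n>Q_0(\tau)\}.
\]
Honesty at $F_1$ says that $\E_0[\Lambda T]\le1$. Let $z=\E_0[\Lambda T;G^c]\in[0,1]$.

First, consider $G$. Since $g_1$ is decreasing on $(0,\tau]$, we have $Q_1(t)\ge Q_1(p)(t/p)^{-\zeta}$ for all $t\le\tau$. Hence $\hat q_n=Q_1(pT)\ge Q_1(p)T^{-\zeta}$ on $G$. As $\alpha=\zeta(1-\alpha)$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\E_0[\Lambda^\alpha;G]\le\E_0[\Lambda T;G]^\alpha\,\E_0[T^{-\zeta};G]^{1-\alpha}
\le(1-\alpha z)\left(\frac{\E_0[\hat q_n]}{Q_1(p)}\right)^{1-\alpha},
\end{equation}
where we used $(1-z)^\alpha\le1-\alpha z$.

Next, consider $G^c$. There $T\ge e^L$, so $\E_0[\Lambda;G^c]\le ze^{-L}$. Splitting at $\Lambda=e^{-L}$ gives
\[
\E_0[\Lambda^\alpha;G^c]\le e^{-\alpha L}\{\Prob_0(\Lambda<e^{-L})+z\}.
\]
For large $n$, Markov's inequality and \eqref{eq:aff} give
\[
\Prob_0(\Lambda<e^{-L})\le4\E_0[(\Lambda^{1/2}-1)^2]=8(1-\E_0[\Lambda^{1/2}])=O(\min\{1,r_n\}).
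\]
Furthermore, $e^{-\alpha L}/H\to0$, because $\log H=o(L)$. Thus there is $\epsilon_n=o(\min\{1,r_n\})$ such that, for large $n$,
\[
\E_0[\Lambda^\alpha;G]\ge H(1-\epsilon_n-\alpha z/2)\ge H(1-\epsilon_n)(1-\alpha z).
\]

Finally, compare this with \eqref{eq:holder}. Since $1/(1-\alpha)=1+\zeta$, equations \eqref{eq:gap} and \eqref{eq:aff} give
\begin{align*}
R_F(\hat q_n)&\ge\log\{Q_1(p)/Q_0(p)\}+(1+\zeta)\log H-o(r_n)\\
&=\left\{(A+a)c^\rho-\frac{\rho^2(A+a)^2c^{1+2\rho}}{(1+\rho)(1+2\rho)\,\xi(1+\xi)}+o(1)\right\}r_n .
\end{align*}
By the definition of $c^*$, the subtracted term equals $\rho(A+a)c^\rho/(1+2\rho)$. The braces therefore converge to $C^*(\xi,a)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}

\begin{proof}
Use Lemma \ref{lem:pair} with $F_0=F$ and $\tau=(\varepsilon\ell/n)^{1/(1+2\rho)}$, so that $\log(\tau/p)\ge\ell$ for large $n$. By \eqref{eq:aff}, eventually $\log\E_0[\Lambda^{-1}]\le M\varepsilon\ell\le M\varepsilon\log(1/p)$, where $M$ does not depend on $\varepsilon$. Fix $\varepsilon>0$ with $(1-M\varepsilon)/2>\rho/(1+2\rho)$. The Cauchy--Schwarz inequality under $\Prob_1$ gives
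\[
\Prob_0(\hat q_n<Q_1(p))\le\{\E_0[\Lambda^{-1}]\,p\}^{1/2}\le n^{-(1-M\varepsilon)/2}=o(\delta).
\]
Hence $\E_0[\hat q_n]\ge(1-o(\delta))Q_1(p)$. By \eqref{eq:gap}, $R_F(\hat q_n)\ge(1-o(1))\ell\delta$, and $\delta\sim(A+a)(\varepsilon\ell/n)^{\rho/(1+2\rho)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

By R\'enyi's representation, the variables $U_1<\dots<U_n$ in \eqref{eq:UV} are uniform order statistics under $\Prob^{(0)}$. We may therefore take $Y_{n:n-i+1}=Q_F(U_i)$ and $Y_{n+1}=Q_F(U^*)$, with $U^*$ an independent uniform variable. Then
\begin{equation}\label{eq:rep}
\log\hat q(k,K)=\log Q_F(U_{k+1})+\xi\sum_{i=1}^kw_iZ_i+B+b,\qquad
B=\sum_{i=1}^kiw_i\int_{U_i}^{U_{i+1}}\frac{\eta(s)}{s}\,ds,
\end{equation}
and $|B|\le AV$ for $F\in\F$. Since $w_i=1/i$ for $i>k$, equation \eqref{eq:theta} reads $\prod_{i\le n}(1+w_i)=1/p$. For any variable $W\ge0$, provided that all rates are positive,
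\begin{equation}\label{eq:tilt}
\E^{(0)}\Big[W\exp\Big(-\gamma\sum_{i\le n}w_iZ_i\Big)\Big]=\E^{(\gamma)}[W]\prod_{i\le n}(1+\gamma w_i)^{-1}.
\end{equation}

\begin{proof}[Proof of part (i)]
We have $\hat q(k,K)\ge Q_F(U_{k+1})$, so an exceedance requires $U^*<U_{k+1}$. In that case,
\[
\log Q_F(U^*)-\log Q_F(U_{k+1})\le\xi\log(U_{k+1}/U^*)+AU_{k+1}^\rho/\rho .
\]
Combining this with \eqref{eq:rep} and $-\log U_{k+1}=\sum_{i>k}w_iZ_i$, we see that an exceedance implies
\[
U^*<\exp\Big(-\sum_{i\le n}w_iZ_i+\frac{X-b}{\xi}\Big).
\]
By \eqref{eq:tilt} with $\gamma=1$,
\begin{equation}\label{eq:exceed}
\Prob_F(Y_{n+1}>\hat q(k,K))\le p\,e^{-b/\xi}\,\E^{(1)}[e^{X/\xi}].
\end{equation}
As $\xi\ge\underline\xi$, Jensen's inequality gives $\E^{(1)}[e^{X/\xi}]\le\E^{(1)}[e^{X/\underline\xi}]^{\underline\xi/\xi}=e^{b/\xi}$.
\end{proof}

\bigskip
For the other two parts, put $\tau=k/n\sim c\tau_n$. All estimates below are uniform in $c$. Condition \ref{cond:p} implies that $\tau\to0$, $\ell=o(k)$, and $k\ge n^{\rho/(1+\rho)}$ eventually. The logarithm of the right side of \eqref{eq:theta} is asymptotic to $\ell$. That of the left side is at least $\lfloor k/2\rfloor\log(1+\theta K(1/2))$, so $\theta\to0$. Riemann sums now give
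\begin{equation}\label{eq:sums}
k\theta\sim\frac{\ell}{m_1},\qquad
\sum_{i\le n}w_i^2\sim\frac{m_2}{m_1^2}\frac{\ell^2}{k}\sim\frac{m_2}{m_1^2}\frac{r_n}{c},
\end{equation}
where the terms with $i>k$ contribute at most $1/k$. For $\varepsilon\in(0,1)$, let
\[
\Omega_\varepsilon=\Big\{\max_{i\le k+1}|U_i-i/n|\le\varepsilon\tau\Big\}.
\]

\begin{lemma}\label{lem:conc}
Fix $\varepsilon$ and $M$. Suppose that $W\le M\ell$ everywhere and $W\le w$ on $\Omega_\varepsilon$, where $w\ge-M\ell$ is non-random. Then, for every fixed $d>0$,
\[
\log\E^{(\gamma)}[e^W]\le w+o(n^{-d}),
\]
uniformly over such $(W,w)$ and over $\gamma\in[-\overline\xi,1]$.
\end{lemma}

\begin{proof}
Under $\Prob^{(0)}$, the event $|U_i-i/n|>\varepsilon\tau$ forces one of two binomial variables, each with mean at most $3k$, to deviate from its mean by at least $\varepsilon k$. Bernstein's inequality and a union bound give $\Prob^{(0)}(\Omega_\varepsilon^c)\le e^{-\beta k}$ for some $\beta>0$ and all large $n$. By \eqref{eq:sums},
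\[
\E^{(0)}\Big[\Big(\frac{d\Prob^{(\gamma)}}{d\Prob^{(0)}}\Big)^2\Big]=\prod_{i\le n}\Big(1+\frac{\gamma^2w_i^2}{1+2\gamma w_i}\Big)=e^{o(k)}.
\]
The Cauchy--Schwarz inequality therefore gives $\Prob^{(\gamma)}(\Omega_\varepsilon^c)\le e^{-\beta k/3}$ for large $n$. Hence $\log\E^{(\gamma)}[e^W]\le w+e^{2M\ell-\beta k/3}$. The claim follows because $\ell=o(k)$ and $k$ grows polynomially.
\end{proof}

\bigskip
\begin{proof}[Proof of part (ii)]
First, we approximate $V$. We always have $0\le V\le k\theta U_{k+1}^\rho/\rho\le M\ell$. Let $v$ be the value of $V$ when each $U_i$ is replaced by $i/n$. A Riemann sum and \eqref{eq:sums} give
\[
v\sim k\theta\,\tau^\rho m_3\sim c^\rho\,\frac{m_3}{m_1}\,r_n .
\]
Summation by parts writes $\rho V$ as a linear combination of $U_1^\rho,\dots,U_{k+1}^\rho$. Since $sK(s)$ has total variation at most $2$, the absolute values of the coefficients sum to at most $3k\theta$. Consequently, on $\Omega_\varepsilon$,
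\[
|V-v|\le M\varepsilon^{\min\{\rho,1\}}r_n,\qquad U_{k+1}^\rho\le(3\tau)^\rho=o(r_n),
\]
with $M$ independent of $\varepsilon$. Apply Lemma \ref{lem:conc} to $W=X/\underline\xi$ with $\gamma=1$, and then let $\varepsilon\to0$. Since $r_n\ge1/n$ eventually, this gives
\begin{equation}\label{eq:b}
b\le Av+o(r_n).
\end{equation}

Next, \eqref{eq:rep} and \eqref{eq:tilt} with $\gamma=-\xi$ give the identity
\begin{equation}\label{eq:R}
R_F(\hat q(k,K))=b+\sum_{i\le n}\{-\log(1-\xi w_i)-\xi\log(1+w_i)\}+\log\E^{(-\xi)}[e^{W}],
\end{equation}
where now $W=B-\int_p^{U_{k+1}}\eta(s)s^{-1}ds$. Since $\max_iw_i\to0$, the sum equals
\[
\left\{\frac{\xi(1+\xi)}2+o(1)\right\}\sum_{i\le n}w_i^2 .
\]

Finally, $W\le AV+A/\rho\le M\ell$ everywhere. On $\Omega_\varepsilon$, for large $n$, we have $\max\{p,U_{k+1}\}\le3\tau\le t_0$. There $B\le aV$, and the integral in $W$ is $O(\tau^\rho)=o(r_n)$. Lemma \ref{lem:conc}, followed by $\varepsilon\to0$, bounds the last term of \eqref{eq:R} by $av+o(r_n)$. All these bounds are uniform in $F$. Adding them and using \eqref{eq:sums} and \eqref{eq:b} proves the claim.
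\end{proof}

\bigskip
\begin{proof}[Proof of part (iii)]
The derivation of \eqref{eq:exceed} applies with $X$ replaced by the variable $X'$ built from $(A',\rho')$. We have $X'\le M\ell U_{k+1}^{\rho'}$. Thus $X'\le M\ell$ everywhere, and $X'\le M\ell(3\tau)^{\rho'}$ on $\Omega_{1/2}$. Since $b\ge0$, the claim follows from Lemma \ref{lem:conc}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:opt}}

\begin{proof}
For $K^*$, we have $m_3/m_1=1/(1+2\rho)$ and $m_2/m_1^2=2(1+\rho)/(1+2\rho)$, which gives \eqref{eq:Psi}.

For the upper bound in (i), apply Theorem \ref{thm:upper}(ii) with $a=A$, $t_0=1$, and $c=c^*(\overline\xi,A)$, and note that $\Psi$ is increasing in $\xi$. For the lower bound, apply Theorem \ref{thm:lower} with $\eta(t)=At^\rho$ and let $\xi\uparrow\overline\xi$.

For (ii), given $\varepsilon>0$, there is $t_0$ such that $\eta(t)\le(a+\varepsilon)t^\rho$ for $t\le t_0$. Letting $\varepsilon\to0$ in Theorem \ref{thm:upper}(ii) shows that
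\begin{equation}\label{eq:pointwise}
R_F\big(\hat q(\lceil cn\tau_n\rceil,K^*)\big)\le\{\Psi(c;\xi,a)+o(1)\}r_n,
\end{equation}
uniformly for $c$ in compact subsets of $(0,\infty)$. Take $c=c^*(\xi,a)$ and use Theorem \ref{thm:lower}.

Part (iii) follows from \eqref{eq:power} and $\ell=-\log(np)+O(\log n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

\begin{proof}
Let $I$ be the compact interval of values taken by $c^*$ on $[\underline\xi,\overline\xi]\times[a_0,A]$. By Theorem \ref{thm:lower}, only an upper bound on the excess length is needed. For the finitely many $n$ at which a construction below is undefined, set $\hat q_n=\infty$.

First, suppose that $r_n\to\infty$. Take $N=\lceil r_n\rceil$ equally spaced points $c$ spanning $I$. For each of them, form the threshold in \eqref{eq:pointwise} for the level $p/N$, and let $\hat q_n$ be the minimum of these thresholds. It is honest by the union bound. Since $\log N=o(\ell)$, the change of level multiplies $\ell$ and $r_n$ by $1+o(1)$. It raises the log quantile by at most $(\overline\xi+A)\log N=o(r_n)$. Applying \eqref{eq:pointwise} at the grid point nearest to $c^*(\xi,a)$ gives the claim.

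Second, suppose that $r_n$ is bounded. Set aside $m=\lceil\sqrt n\rceil$ observations, and let $\hat\xi(j)$ be Hill's estimator based on their $j$ largest values. In R\'enyi's representation of this subsample,
\[
\hat\xi(j)=\frac\xi j\sum_{i\le j}Z_i+\frac1j\sum_{i\le j}\int_{U_i}^{U_{j+1}}\frac{\eta(s)}s\,ds .
\]
If $j\to\infty$ and $j/m\to0$, then $\max_{i\le j+1}|U_i-i/m|=o_\Prob(j/m)$. Hence
\[
\hat\xi(j)=\xi+O_\Prob(j^{-1/2})+\Big\{\frac a{1+\rho}+o_\Prob(1)\Big\}\Big(\frac jm\Big)^\rho .
\]
Take $j_1=\lfloor m/\log^2m\rfloor$ and $j_2=\lfloor m/\log m\rfloor$. Then $\hat\xi(j_1)$ and $(1+\rho)(\log m)^\rho\{\hat\xi(j_2)-\hat\xi(j_1)\}$ are consistent for $\xi$ and $a$. Project them onto $[\underline\xi,\overline\xi]\times[a_0,A]$ and apply $c^*$, obtaining $\hat c\in I$.

Let $\hat q_n$ be the threshold in \eqref{eq:pointwise}, computed from the other $n-m$ observations with $c=\hat c$. It is honest conditionally on the pilot sample, and hence unconditionally. The reduction of the sample size multiplies $r_n$ by $1+o(1)$. Therefore
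\[
\frac{\E_F[\hat q_n]}{Q_F(p)}\le e^{\{C^*(\xi,a)+o(1)\}r_n}\,\E_F\big[e^{Dr_n}\big],\qquad D=\Psi(\hat c;\xi,a)-C^*(\xi,a).
\]
The variable $D$ is non-negative and bounded, and it tends to zero in probability. As $r_n$ is bounded, $\E_F[e^{Dr_n}]\le1+Mr_n\E_F[D]=1+o(r_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inter}}

\begin{proof}
Under either assumption, $p\to0$ and $np\to\infty$. We start with the upper bound. Write $\hat q^{\,W}=Q_F(U_J)$. Its exceedance probability is at most $\E[U_J]=p$, so it is honest. For real $s>-j$,
\[
\E[U_j^s]=\prod_{i=j}^n(1+s/i)^{-1},\qquad \E[U_j]=\frac{j}{n+1}.
\]
Put $T=U_J/p$. Expand the logarithms of these products and use $\E[J]=(n+1)p$ and $\mathrm{Var}(J)\le1$. We obtain, uniformly for bounded $s$,
\[
\E[T^s]=1+\frac{s(s-1)+o(1)}{2np}.
\]
In particular, $\E[(T^\rho-1)^2]=O(1/(np))$ and $\E[T^{-2\xi}]=O(1)$. Because $p^\rho|T^\rho-1|\le1$, we have for all $F\in\F$
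\[
\frac{\hat q^{\,W}}{Q_F(p)}\le T^{-\xi}\exp\Big(\frac A\rho\,p^\rho|T^\rho-1|\Big)\le T^{-\xi}+Mp^\rho T^{-\xi}|T^\rho-1| .
\]
By the Cauchy--Schwarz inequality, the last term has expectation $O(p^\rho(np)^{-1/2})$. This is $o(1/(np))$ because $np^{1+2\rho}\to0$. Thus $\sup_FR_F(\hat q^{\,W})\le(\kappa+o(1))/(2np)$, where $\kappa=\overline\xi(1+\overline\xi)$.

For the lower bound, let $\xi=\overline\xi$ and fix $\omega\in(0,1]$. Take $g_1\equiv\xi$ and $g_0=\xi-\Delta$, where $\Delta(t)=\omega\kappa/(nt)$ for $t\ge p$ and $\Delta(t)=0$ otherwise. For large $n$, both distributions belong to $\F$ provided that $\omega\kappa\le Anp^{1+\rho}$. This allows $\omega=1$ if $np^{1+\rho}\to\infty$, and some $\omega>0$ if $\liminf_nnp^{1+\rho}>0$. We have $\log\{Q_1(p)/Q_0(p)\}\sim\omega\kappa/(np)$.

Apply Lemma \ref{lem:aff} with $\tau=1$ and $\alpha=\xi/(1+\xi)$. Here $\log(S_1/S_0)=\xi^{-1}\int_{S_0}^1\Delta(s)s^{-1}ds\to0$ uniformly. The substitution $t=S_0(x)$ then gives
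\[
(1+\xi)\log\E_0[\Lambda^\alpha]\sim-\frac n{2\kappa}\int_0^1\Delta(t)^2dt\sim-\frac{\omega^2\kappa}{2np}.
\]
Let $\hat q$ be honest with $\E_0[\hat q]<\infty$, and now put $T=\{1-F_1(\hat q)\}/p$. Since $F_1$ is Pareto and $\hat q\ge1$, we have $\hat q=Q_1(p)T^{-\xi}$. Honesty gives $\E_0[\Lambda T]\le1$. H\"older's inequality, as in \eqref{eq:holder}, yields $\E_0[\hat q]\ge Q_1(p)\,\E_0[\Lambda^\alpha]^{1+\xi}$. Therefore
\[
R_{F_0}(\hat q)\ge\Big(\omega-\frac{\omega^2}2+o(1)\Big)\frac{\kappa}{np},
\]
which proves both assertions.
\end{proof}

\end{document}
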